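# Cheap to Simulate, Hard to Foresee: Early Warning and the Efficiency of SCOPE and REACH

Claude

*Autonomous unpublished manuscript*

## Abstract

SCOPE and REACH estimate the probability $p$ that an autoregressive model generates an outcome token. Their gain over Monte Carlo is large for some outcomes and absent for others. For models with finite vocabulary and horizon, we show that the gain measures how poorly the outcome can be foreseen by an alarm reading the generated timeline, where one token of notice counts as a warning.

One SCOPE sample has variance exactly $p(2\mathrm{AP}-p)$, where AP is the area under the precision–recall curve of the running SCOPE sum, with ties prorated. The best area attainable by any alarms bounds both estimators' variances from above and below, sharply as $p\to0$.

In the worst case over all horizons and all models obeying a given limit on alarm performance, both estimators have optimal mean absolute error up to a universal constant. This holds at every budget, among all algorithms that access the model through forward passes. A branching estimator, given the risk bound of the class, attains the optimal mean squared error constant as the budget and then the alarm lift tend to infinity. In that limit REACH can lose a factor of four.

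Finally, we characterize exactly which pairs of REACH score distributions can occur before and after a tokenization is coarsened.

## 1 Introduction

Generative models of electronic health records predict an outcome by simulating a patient's future many times. Solo et al. [1] reduce the cost of this with two unbiased estimators built from next-token probabilities, SCOPE and REACH. They report savings above $80\times$ for some laboratory abnormalities and little or none for ICU admission. They call the variance that REACH removes *spontaneity*, and they suggest that ICU admission has little of it because earlier tokens give it away.

This explanation connects two different tasks. One is to compute a risk cheaply. The other is to watch a timeline unfold and raise an alarm before the outcome. **Is an outcome cheap to simulate exactly when it is hard to warn of?** If so, is this a feature of these two estimators, or a constraint on every algorithm?

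Our contributions are as follows.

- **Variance is a precision–recall area** (Theorem 1). SCOPE beats Monte Carlo if and only if its running sum, used as an alarm with prorated ties, has area below $1/2$. The best attainable area bounds the variances of SCOPE and REACH on both sides.
- **Optimality among all algorithms** (Theorem 2). A limit on alarm performance determines the worst-case error of simulation at every budget, up to a universal constant. SCOPE and REACH attain this error without knowing the limit.
- **The optimal constant** (Theorem 3). For large budgets and large alarm lift, a branching version of SCOPE is asymptotically minimax, including the constant.
- **The role of tokenization** (Theorem 4). Removing information can make REACH worse. We determine exactly what it can do to the distribution of the score.

### 1.1 Problem Statement

Fix a patient history. A model generates tokens $X_1,\dots,X_T$ from a finite vocabulary. A timeline that ends early, with the outcome token $O$ or with discharge, is padded with blanks. Let $T_O$ be the position of $O$, or $\infty$ if it is absent, and let $\mathcal F_t$ be generated by $X_{1:t}$. Put

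$$p=\mathbb P(T_O\le T),\qquad h_t=\mathbb P(T_O=t\mid\mathcal F_{t-1}).$$

The running SCOPE score is $S_t=\sum_{u\le t}h_u$, and $S=S_T$.

A *backbone* is a timeline generated with $O$ removed and the other probabilities renormalized. If $h_t=1$, it continues with blanks. Along a backbone, the running REACH score is $R_t=1-\prod_{u\le t}(1-h_u)$, and $R=R_T$. The estimators $\mathcal S$ and $\mathcal R$ average $n$ independent copies of $S$ and $R$.

We use the coupling of [1]. Given a backbone, interrupt it with $O$ at step $t$ with probability $R_t-R_{t-1}$, and leave it intact with probability $1-R$. The result is an ordinary timeline. Hence

$$\mathbb E[S\mid\text{backbone}]=\sum_t h_t(1-R_{t-1})=R,\qquad \mathbb ES=\mathbb ER=p.\tag{1}$$

One Monte Carlo sample has variance $p(1-p)$.

A *forward pass* returns the whole next-token distribution at one prefix. That prefix must be empty or extend an already evaluated prefix by one token. An *algorithm* chooses its passes adaptively, may randomize, and may be biased. It has no other access to the model. Both $\mathcal S$ and $\mathcal R$ use at most $nT$ passes.

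## 2 Description of Alarms, Branching and Coarsening

### 2.1 Alarms

An *alarm* is a possibly randomized stopping time $\nu\in\{0,\dots,T,\infty\}$. Its *rate* is $a=\mathbb P(\nu<T_O)$ and its *catch* is $b=\mathbb P(\nu<T_O\le T)$. Its precision is $b/a$ and its recall is $b/p$.

The model's *warning curve* $\ell(a)$ is the largest catch of an alarm with rate at most $a$. It is concave because alarms can be mixed, and $\ell(1)=p$. Using the most precise alarm at each recall gives the best precision–recall area,

$$\mathrm{AP}^*=\frac1p\int_0^1\frac{\ell(a)}a\,\ell'(a)\,da .$$

By a *curve* we mean any concave nondecreasing function $L$ on $[0,1]$ with $0\le L(a)\le a$ and $L(1)>0$. Let $\mathcal M_T(L)$ be the class of models with horizon $T$ and $\ell\le L$.

The *SCOPE alarm* with threshold $s\ge0$ is triggered on the step $t$ at which $S_t$ first exceeds $s$. We credit it with any later outcome. We prorate ties, crediting it with the fraction $(S_t-s)/h_t$ of an outcome on step $t$ itself. Its precision is expected credit divided by trigger probability, and its recall is expected credit divided by $p$. Let $\mathrm{AP}$ be the area under the resulting precision–recall curve. Full credit for ties would raise each precision by at most the largest one-step hazard.

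### 2.2 Branching SCOPE

Fix a bound $\bar p\ge p$, a number $\eta>0$ and an integer $K$. For $1\le k\le K$ and $0\le t<T$, put

$$s_k=2^k\bar p/\eta,\qquad m_t=2^{\#\{k:\ s_k\le S_{t+1}\}},\qquad m_{-1}=1.$$

Start with one empty timeline. Evaluating a prefix of length $t$ reveals $S_{t+1}$. Replace that prefix by $m_t/m_{t-1}$ copies, which continue independently. The output of the resulting tree is the sum of $S/m_{T-1}$ over its leaves.

### 2.3 Coarsening

Let $\kappa$ map outcome-free prefixes to outcome-free strings, preserving the empty string and the prefix order. Rewrite a timeline $xO$ as $\kappa(x)O$. Rewrite a complete outcome-free timeline $x$ as $\kappa(x)$ followed by discharge. The law of the rewritten timeline is a *coarsening* of the model, and we mark its quantities with tildes. Examples include deleting tokens, merging vocabulary entries and fusing consecutive tokens.

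## 3 Related Work

The total hazard estimator goes back to Ross [2], and Glasserman [3] gives sufficient conditions for estimators of this kind to reduce variance. Sampling conditionally on survival appears in Glasserman and Staum [4]. Boyd [5] develops both ideas for sequence models.

Solo et al. [1] show that REACH dominates SCOPE, Monte Carlo, and importance sampling that changes only the outcome probability. They also show that small $p$ does not guarantee that SCOPE beats Monte Carlo. Re et al. [6] give a covariance criterion for a broader family of estimators, and Nissen et al. [7] compare several samplers, including branching. These are comparisons among particular estimators. Our lower bounds apply to all algorithms with the same access, and our criteria concern what can be predicted about the outcome.

Several of our tools are classical:

- Branching is the splitting method of Kahn and Harris [8].
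- Stopping a sum of conditional expectations at a level underlies the Burkholder–Davis–Gundy convex function inequality; see Garsia [9]. That inequality already bounds by four the factor by which $\mathbb ES^2$ can grow when information is hidden and token positions are kept.
- The refinement of Hardy's inequality in Theorem 1 is the quadratic case of a bound in Melas [10].
- Hiding information deep in a tree follows Stockmeyer [11]. Our two-point argument resembles that of Dang et al. [12] for independent samples.

Theorem 4 is analogous to the characterization of martingale maxima by Blackwell–Dubins and Kertz–Rösler [13]. The observation that hiding information can turn a foreseeable event into a surprise is familiar in credit risk [14]. We know of no earlier statement of the precision–recall identity, the minimax theorems, or the characterization of coarsenings.

## 4 Proofs

### 4.1 Derivation of Bounds on the Warning Curve

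Let $R^\downarrow$ be the nonincreasing function on $(0,1)$ with the same law as $R$, and put $\ell_R(a)=\int_0^aR^\downarrow$.

**Lemma 1.** For all $s\ge0$, $r\in[0,1)$ and $a\in[0,1]$:

(a) $\mathbb E(S-s)_+\le\ell\big(\mathbb P(S>s)\big)$;

(b) $\mathbb E(R-r)_+\le\ell\big((1-r)\mathbb P(R>r)\big)$;

(c) $\ell(a)\le\ell_R(a)$.

*Proof.* (a) Let $c_t$ be the fraction of the interval $(S_{t-1},S_t]$ lying above $s$, with $c_t=0$ if $h_t=0$. It is $\mathcal F_{t-1}$-measurable. So the expected credit of the SCOPE alarm is

$$\mathbb E\sum_tc_t\mathbf 1\{T_O=t\}=\mathbb E\sum_tc_th_t=\mathbb E(S-s)_+.\tag{2}$$

Since $S_t$ is known at time $t-1$, an alarm can fire just before the crossing step. It has rate $\mathbb P(S>s)$ and catch at least (2).

For (b) and (c), run an alarm along the backbone. By the coupling, its rate and catch are

$$\mathbb E[1-R_\nu;\ \nu<\infty]\quad\text{and}\quad\mathbb E[R-R_\nu;\ \nu<\infty].\tag{3}$$

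(b) Let $t$ be the first step with $R_t>r$, if there is one. Fire at time $t-1$ with probability $(R_t-r)/(R_t-R_{t-1})$, and at time $t$ otherwise. Given a backbone with $R>r$, the mean of $R_\nu$ is $r$. By (3), the rate is $(1-r)\mathbb P(R>r)$ and the catch is $\mathbb E(R-r)_+$.

(c) Put $W=(1-R_\nu)\mathbf 1\{\nu<\infty\}\in[0,1]$. The rate is $\mathbb EW$. Since $R-R_\nu\le R(1-R_\nu)$, the catch is at most $\mathbb E[RW]\le\ell_R(\mathbb EW)$. ∎

For any curve $L$ and $0\le\alpha\le1$, integration by parts gives

$$2\int_0^1\frac{L(a)L'(a)}{a\vee\alpha}\,da=L(1)^2+\int_\alpha^1\Big(\frac{L(a)}a\Big)^2da.\tag{4}$$

**Lemma 2.** Suppose $\ell\le L$ and $0<\alpha\le1$. Let $z=\min\{s\ge0:\mathbb P(S>s)\le\alpha\}$. Then $\mathbb E(S-z)_+\le L(\alpha)$, and $\mathbb E(S\wedge z)^2$ is at most the quantity in (4).

*Proof.* The first claim follows from Lemma 1(a). Put $b(s)=\mathbb E(S-s)_+$ and $L^{-1}(b)=\min\{a:L(a)\ge b\}$. For almost every $s<z$, Lemma 1(a) gives

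$$-b'(s)=\mathbb P(S>s)\ge\alpha\vee L^{-1}(b(s)).$$

Therefore

$$\mathbb E(S\wedge z)^2\le2\int_0^zb(s)\,ds\le2\int_0^{L(1)}\frac{b\,db}{\alpha\vee L^{-1}(b)} .$$

Now substitute $b=L(a)$. ∎

### 4.2 Characterization of the Variance by Precision and Recall

**Theorem 1.** For every model with $0<p<1$,

$$\operatorname{Var}(S)=p\,(2\mathrm{AP}-p),$$

so SCOPE has smaller variance than Monte Carlo exactly when $\mathrm{AP}<1/2$. Moreover,

$$\frac{p\,(\mathrm{AP}^*-p)^2}{2\mathrm{AP}^*-p}\ \le\ \operatorname{Var}(R)\ \le\ \operatorname{Var}(S)\ \le\ p\,(2\mathrm{AP}^*-p).\tag{5}$$

For every $x\ge1$ and either outer bound, there are models with $p\to0$ and $\mathrm{AP}^*/p\to x$ for which $\operatorname{Var}(R)$ equals that bound up to $o(p^2)$.

*Proof.* Keep the notation $b(s)=\mathbb E(S-s)_+$. By (2), the SCOPE alarm has recall $b(s)/p$ and precision $b(s)/\mathbb P(S>s)$. Since $-b'(s)=\mathbb P(S>s)$,

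$$\mathrm{AP}=\frac1p\int_0^\infty b(s)\,ds=\frac{\mathbb ES^2}{2p}.$$

This is the identity.

Put $D=\int_0^1(\ell(a)/a)^2da$. By (4), $D=p(2\mathrm{AP}^*-p)$. Lemma 2 with $L=\ell$ and $\alpha\to0$ gives $\operatorname{Var}(S)\le D$. Equation (1) gives $\operatorname{Var}(R)\le\operatorname{Var}(S)$.

For any curve $L$, let $H(a)=L(a)/a$. By (4) and Cauchy–Schwarz in $L^2(0,1)$, we have $\|H\|^2+L(1)^2\le2\|L'\|\,\|H\|$. Thus

$$\|H\|\le\|L'\|+\sqrt{\|L'\|^2-L(1)^2}.\tag{6}$$

Take $L=\ell_R$, use Lemma 1(c), and write $\sigma^2=\operatorname{Var}(R)$. This gives

$$\sqrt D\le\sigma+\sqrt{\sigma^2+p^2}.\tag{7}$$

Concavity of $\ell$ gives $D\ge p^2$. So (7) rearranges to $\sigma^2\ge(D-p^2)^2/(4D)$, which is the lower bound in (5). Sharpness is proved in Appendix D. ∎

### 4.3 Optimality at Every Budget

For a curve $L$, define

$$\varepsilon_n(L)^2=\frac1n\left[L(1)^2+\int_{1/n}^1\Big(\frac{L(a)}a\Big)^2da\right].$$

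The integrand is the square of the largest precision allowed at alarm rate $a$.

**Theorem 2.** Let $L$ be a curve and $n\ge1$. Every model with $\ell\le L$ satisfies

$$\mathbb E|\mathcal R-p|\le\mathbb E|\mathcal S-p|\le3\,\varepsilon_n(L).$$

Conversely, there is a horizon $T$ such that every algorithm using at most $nT$ forward passes has mean absolute error at least $\varepsilon_n(L)/40$ on some model in $\mathcal M_T(L)$.

*Proof.* The first inequality follows from (1) and Jensen's inequality. Since $L(a)\ge L(1/n)$ on $[1/n,1]$,

$$L(1/n)\le\varepsilon_n(L).\tag{8}$$

Apply Lemma 2 with $\alpha=1/n$, and write $S=(S\wedge z)+(S-z)_+$. Then

$$\mathbb E|\mathcal S-p|\le\sqrt{\mathbb E(S\wedge z)^2/n}+2\,\mathbb E(S-z)_+\le\varepsilon_n+2L(1/n)\le3\varepsilon_n .$$

The converse is proved in Appendices A and B. ∎

### 4.4 Characterization of the Optimal Constant

For a curve $L$, put $\bar p=L(1)$ and

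$$v=\int_0^1L'(a)^2\,da=2\int_0^1\max_a\,\{L(a)-ca\}\,dc.\tag{9}$$

The two expressions agree because the maximum equals $\int_0^1(L'-c)_+$. It is the best net gain allowed when a caught outcome is worth $1$ and an alert costs $c$. We call $v/\bar p^{\,2}$ the *lift* of $L$.

Let $\mathcal E_n(L)$ be the supremum over $T$ of the minimax mean squared error on $\mathcal M_T(L)$ with $nT$ forward passes.

**Theorem 3.** For every curve $L$,

$$v-\bar p^{\,2}\ \le\ \liminf_{n\to\infty}n\,\mathcal E_n(L)\ \le\ \limsup_{n\to\infty}n\,\mathcal E_n(L)\ \le\ \big(v^{1/3}+(3\bar p^{\,2})^{1/3}\big)^3 .$$

Both bounds are $(1+o(1))v$ as the lift tends to infinity, and branching SCOPE comes arbitrarily close to the upper bound. On this class $\operatorname{Var}(R)\le\operatorname{Var}(S)\le4v$. There are curves with lift tending to infinity, and models in their classes, for which $\operatorname{Var}(R)/v\to4$.

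*Proof.* The lower bound is proved in Appendix B and the last claim in Appendix D. The bound $4v$ follows from $\operatorname{Var}(S)\le D$ and (6). It remains to analyze branching SCOPE.

*Cost.* By induction, the expected number of copies of a prefix $x_{1:t}$ after replication is $\mathbb P(x_{1:t})\,m_t$. Since $m_{T-1}\le1+\eta S/\bar p$, a tree has at most $1+\eta$ leaves on average. It never has more than $2^K$.

*Variance.* Let $N_t=\mathbb E[S\mid\mathcal F_t]$. Weight each copy by the reciprocal of its current value of $m$. Replication preserves the weighted sum of $N_t$, so this sum is a martingale. It starts at $p$ and ends at the output. The output is therefore unbiased, with variance

$$\sum_{t<T}\mathbb E\big[(N_{t+1}-N_t)^2/m_t\big].$$

Let $\nu_k$ be the first $t<T$ with $S_{t+1}\ge s_k$, or $T$ if there is none. Then $1/m_t=2^{-K}+\sum_k2^{-k}\mathbf 1\{t<\nu_k\}$. So the variance equals

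$$2^{-K}\operatorname{Var}(S)+\sum_{k=1}^K2^{-k}\operatorname{Var}(N_{\nu_k}).\tag{10}$$

Write $N_t=S_t+Q_t$, where $Q_t=\mathbb P(t<T_O\le T\mid\mathcal F_t)$ is the remaining risk. We bound the two parts separately.

Consider the alarm that fires at $\nu_k$ if $Q_{\nu_k}>c$. It has rate $\mathbb P(Q_{\nu_k}>c)$ and catch $\mathbb E[Q_{\nu_k};Q_{\nu_k}>c]$. Hence $\mathbb E(Q_{\nu_k}-c)_+\le\max_a\{L(a)-ca\}$. Integrating over $c$ and using (9) gives $\mathbb EQ_{\nu_k}^2\le v$.

Next, $S_{\nu_k}\le S\wedge s_k$. For $x>0$,

$$\sum_k2^{-k}(x\wedge s_k)^2=\frac{\bar p\,x}\eta\sum_k\min\Big(\frac{s_k}x,\frac x{s_k}\Big)\le\frac{3\bar p\,x}\eta .$$

Indeed, the last sum, extended over all integers $k$, equals $2y+1/y\le3$ for some $y\in(1/2,1]$. Therefore $\sum_k2^{-k}\mathbb ES_{\nu_k}^2\le3\bar p^{\,2}/\eta$.

By Minkowski's inequality, (10) is at most

$$2^{-K}\cdot4v+\big(\sqrt v+\bar p\sqrt{3/\eta}\big)^2 .$$

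*Budget.* Fix $\gamma>0$ and average $\lfloor n/(1+\eta+\gamma)\rfloor$ independent trees. Return $0$ if the budget runs out. Each leaf costs at most $T$ passes. By Hoeffding's inequality, the chance of running out is exponentially small in $n$, uniformly over models and horizons.

Let $n\to\infty$, and then $K\to\infty$ and $\gamma\to0$. The bound on $n\mathcal E_n$ becomes $(1+\eta)(\sqrt v+\bar p\sqrt{3/\eta})^2$. Choosing $\eta=(3\bar p^{\,2}/v)^{1/3}$ gives the stated value. ∎

### 4.5 Characterization of Coarsenings

**Theorem 4.** Let $R$ and $\tilde R$ have finitely supported laws on $[0,1]$ with common mean $p\in(0,1)$. These are the laws of the REACH scores of some model and one of its coarsenings if and only if

$$\mathbb E(\tilde R-r)_+\le\ell_R\big((1-r)\,\mathbb P(\tilde R>r)\big)\qquad\text{for all }r\in[0,1).\tag{11}$$

Every such pair can be realized by deleting a single token. The standard deviations satisfy

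$$\tilde\sigma\le\sigma+\sqrt{\sigma^2+p^2},\tag{12}$$

and this is asymptotically sharp as $p\to0$, for each finite limiting value of $\sigma/p$.

*Proof.* An alarm for the coarsened model can be run on the original timeline by applying $\kappa$ to each prefix. Discard any alert raised after discharge. The catch is unchanged and the rate does not increase, so $\tilde\ell\le\ell$.

Lemma 1(b) for the coarsened model and Lemma 1(c) for the original now give (11). Theorem 1 and (7) give

$$\tilde\sigma^2\le\tilde D\le D\le\big(\sigma+\sqrt{\sigma^2+p^2}\big)^2,\tag{13}$$

which proves (12). Appendix C proves that (11) is sufficient, and Appendix D proves sharpness. ∎

## 5 Results

**The best speed-up is the number needed to alert.** Consider all models with risk at most $\bar p$ in which no alarm has precision above $\rho$, where $\bar p\le\rho\le1$. Here $L(a)=\min(\rho a,\bar p)$. Direct integration gives $\varepsilon_n=\bar p$ when $n\le\rho/\bar p$, and $n\varepsilon_n^2=2\rho\bar p-\rho^2/n$ otherwise.

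By Theorem 2, guaranteeing error $\delta\bar p$ for small $\delta$ takes a budget of order $\rho/(\bar p\delta^2)$ timelines. For $\bar p\le1/2$, Monte Carlo takes order $1/(\bar p\delta^2)$. So the best saving that any algorithm can guarantee is of order $1/\rho$, the number of alerts per caught outcome.

**A variance reduction limits every alarm.** Suppose a patient has $p=0.001$ and REACH reduces variance $80$-fold. Then (5) forces $\mathrm{AP}^*<0.027$. Conversely, if $p=0.15$ and $\mathrm{AP}^*=0.8$, neither estimator can reduce variance threefold. These numbers are illustrations. The savings reported in [1] compare token counts at matched AUROC and are not variance ratios.

**Spontaneity depends on the tokenization.** If $R$ is Bernoulli, then $\ell_R(a)=\min(a,p)$ and (11) holds for every $\tilde R$. One added token can therefore erase the whole gain. Deleting a token can also hurt, turning a zero-variance REACH score into one with standard deviation nearly $p$. By (12), however, no coarsening raises the standard deviation above $2\sigma+p$.

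## 6 Conclusion

The variance of SCOPE is an affine function of a precision–recall area. The best available alarms bound the variance of REACH on both sides, and they determine the order of the worst-case cost of any simulation algorithm. Adding information to a tokenization can only raise the warning curve. A tokenization that supports precise early warning therefore cannot also support a large gain from SCOPE or REACH on a rare outcome.

### 6.1 Limitations

Alarms are evaluated under the model's own law and need only one token of notice. Requiring more notice can only lower their performance. A large variance reduction still limits such alarms, but poor long-notice alarms do not imply cheap simulation.

The lower bounds are worst-case statements over models and horizons. A particular model may have exploitable structure, and information from outside the query budget may help. A coarsening is the exact law of the rewritten timeline, which a retrained network only approximates. We report no experiments.

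### 6.2 Future Work

Theorem 3 leaves the exact minimax constant open at bounded lift. It would also be useful to know which tokenizations of real records minimize simulation cost while keeping the information needed for prediction.

## Appendix A. Reduction to Independent Samples

Fix a curve $L$ and an integer $J$. Let $f_j$ be the average of $L'$ on $((j-1)/J,j/J]$. Take a finite set of *types* in which types $1,\dots,J$ have risks $f_1,\dots,f_J$ and all others have risk $0$. Let $\mathcal Q$ be a family of distributions on types with

$$\sup_{q\in\mathcal Q}\ \max_{1\le j\le J}q_j<1/J .$$

**Lemma 3.** Use absolute or squared loss. Let $e_n$ be the minimax expected loss over $\mathcal Q$ for estimating the mean risk from $n$ independent types. For every $\delta>0$ there is a $T$ such that every algorithm with $nT$ passes has worst-case expected loss at least $e_n-\delta$ on $\mathcal M_T(L)$.

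*Proof.* Assign independent types with law $q$ to the $2^m$ binary strings of length $m$. Take $T>(n+1)m$. The model emits $m$ fair bits and then filler tokens. At step $T$ it emits $O$ with probability equal to the risk of the string's type. At prefixes that break this format it emits filler.

Only the last pass along a string depends on the assignment. Reaching it takes $T-m$ passes shared with no other string. Since $(n+1)(T-m)>nT$, the algorithm learns the types of at most $n$ strings. Each new type is an independent draw from $q$. So its output can be simulated from $n$ such draws, without knowing $q$.

Suppose each of the types $1,\dots,J$ occupies at most a fraction $1/J$ of the strings. Then $\ell_R$ is at most the piecewise linear interpolant of $L$ at the points $j/J$. By concavity and Lemma 1(c), the model lies in $\mathcal M_T(L)$.

As $m\to\infty$, this event has probability tending to one, and the model's risk converges in probability to the mean risk under $q$. Both limits are uniform over $\mathcal Q$, by Chebyshev's inequality. We may clip the output to $[0,1]$, so the loss is bounded and Lipschitz. The claim follows. ∎

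## Appendix B. Proofs of the Lower Bounds

**Theorem 2.** Put $\alpha=1/n$ and

$$g(a)=\frac1{4n\varepsilon_n}\cdot\frac{L(a\vee\alpha)}{a\vee\alpha}.$$

Since $L(a)/a$ is nonincreasing, (8) gives $g\le1/4$. It also gives

$$\int_0^1g^2\le\frac{nL(1/n)^2+n\varepsilon_n^2}{16n^2\varepsilon_n^2}\le\frac1{8n}.$$

By (4),

$$\int_0^1L'g\ge\frac1{4n\varepsilon_n}\int_0^1\frac{LL'}{a\vee\alpha}\,da=\frac{\varepsilon_n}8 .$$

Let $g_j$ be the cell averages of $g$. Define $q^\pm$ by giving type $j$ probability $(1\pm g_j)/(2J)$, and giving a companion type of risk $0$ probability $(1\mp g_j)/(2J)$. The two mean risks differ by $\Delta=J^{-1}\sum_jf_jg_j$, which tends to $\int L'g$ as $J\to\infty$.

The Hellinger affinity of one draw is

$$J^{-1}\sum_j\sqrt{1-g_j^2}\ \ge\ 1-\int_0^1 g^2\ \ge\ 1-\frac1{8n}.$$

For $n$ draws it is at least $7/8$. The total variation distance $\mathrm{TV}$ is thus at most $\sqrt{1-(7/8)^2}<1/2$. By Le Cam's two-point bound, every estimator has mean absolute error at least $\Delta(1-\mathrm{TV})/2\ge\Delta/4$ under one of the two laws. The limit of $\Delta/4$ is at least $\varepsilon_n/32$. Lemma 3, with $J$ large and $\delta$ small, gives $\varepsilon_n/40$. ∎

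**Theorem 3.** Fix $\gamma\in(0,1)$. Give each type $j=1,\dots,J$ probability $q_j=(1-\gamma)/J$. Give a type $0$, with risk $f_0=0$, probability $q_0=\gamma$. Let $\mu$ and $w>0$ be the mean and variance of the risk. For $|\theta|\le\gamma/2$, put

$$q_j(\theta)=q_j\,\big(1+\theta(f_j-\mu)\big).$$

This family satisfies the hypothesis of Lemma 3. Its mean risk is $\mu+\theta w$, and its Fisher information is at most $I=w/(1-\gamma/2)$.

Take a smooth prior density on the parameter interval that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality [15] states that every estimator of $\theta$ from $n$ draws has Bayes mean squared error at least $1/(nI+I_0)$. By Lemma 3,

$$\mathcal E_n(L)\ge\frac{w^2}{nI+I_0},\qquad\text{so}\qquad\liminf_n n\,\mathcal E_n(L)\ge(1-\gamma/2)\,w .$$

As $\gamma\to0$ and $J\to\infty$, we have $w\to v-\bar p^{\,2}$. ∎

## Appendix C. Construction of a Prescribed Coarsening

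A *stage* consists of two tokens. The first is $O$ or filler, and the second is discharge or filler.

Assume (11). Let $r_1<\dots<r_K$ be the support of $\tilde R$, and put $r_0=0$. Define a *target model* with $K$ stages. In stage $k$ its hazard is $(r_k-r_{k-1})/(1-r_{k-1})$, and its discharge probability is $\mathbb P(\tilde R=r_k\mid\tilde R\ge r_k)$. Its REACH score has the law of $\tilde R$.

In the target model, the probabilities of an outcome and of a discharge in stage $k$ or later are

$$b_k=\mathbb E(\tilde R-r_{k-1})_+\quad\text{and}\quad d_k=\mathbb E[1-\tilde R;\ \tilde R\ge r_k].$$

Set $b_{K+1}=d_{K+1}=0$. We have

$$b_k\le\ell_R(b_k+d_k).\tag{14}$$

For $k\ge2$ this is (11) at $r=r_{k-1}$. For $k=1$ both sides equal $p$.

Draw $a$ uniformly from $(0,1)$ and define

$$\theta=R^\downarrow(a),\qquad i=\max\{k\le K:b_k\ge\ell_R(a)\},\qquad j=\max\{k\le K:d_k\ge a-\ell_R(a)\}.$$

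We claim that $i\le j$ whenever $\theta>0$. Put $a'=b_i+d_i$. By (14), $\ell_R(a')\ge b_i\ge\ell_R(a)$. Since $\ell_R$ is strictly increasing on $[0,a]$, it follows that $a'\ge a$. The map $x\mapsto x-\ell_R(x)$ is nondecreasing, so

$$d_i=a'-b_i\ge a'-\ell_R(a')\ge a-\ell_R(a).$$

This proves the claim.

Now define the original model. Its first token is $(\theta,i,j)$, which takes finitely many values. It emits $O$ with probability $\theta$ in stage $i$, has no hazard elsewhere, and otherwise discharges in stage $j$. By the claim, its REACH score is $\theta$, which has the law of $R$.

The map $a\mapsto\ell_R(a)$ sends the measure $\theta\,da$ to Lebesgue measure on $[0,p]$. So an outcome occurs in stage $k$ with probability $b_k-b_{k+1}$. Likewise, $a\mapsto a-\ell_R(a)$ sends $(1-\theta)\,da$ to Lebesgue measure on $[0,1-p]$. So discharge occurs in stage $k$ with probability $d_k-d_{k+1}$.

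After the first token is deleted, a timeline is determined by how and when it ends. The coarsened model is therefore the target model. ∎

## Appendix D. Examples Demonstrating Sharpness

Fix $\beta\in[0,1/2)$ and let $f(a)=(1-\beta)a^{-\beta}$. Under the uniform law on $(0,1)$, $f$ has mean $1$ and variance $\beta^2/(1-2\beta)$. Let $z_k$ be its average on $((k-1)/K,k/K]$, and take $p<1/z_1$.

The first token is a uniform type $k\in\{1,\dots,K\}$. Stages run in the order $K,K-1,\dots,1$. Type $k$ ends in stage $k$, with the outcome with probability $pz_k$ and with discharge otherwise. The risk is $p$ and $R=pz_k$. As $K\to\infty$,

$$\frac\sigma p\to\frac\beta{\sqrt{1-2\beta}},\qquad\frac{\sigma+\sqrt{\sigma^2+p^2}}p\to\frac1{\sqrt{1-2\beta}} .$$

Now delete the first token. On reaching stage $k$, the type is uniform on $\{1,\dots,k\}$. The hazard is $pz_k/k$, and the discharge probability is $(1-pz_k)/(k-pz_k)$. As $p\to0$ with $K$ fixed, the backbone ends in a uniform stage $k$, and $\tilde R/p\to\sum_{i\ge k}z_i/i$.

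Write $k=\lceil Ka\rceil$ and let $K\to\infty$. This sum has mean $1$ and converges pointwise to

$$\int_a^1\frac{f(u)}u\,du=\frac{f(a)-(1-\beta)}\beta ,$$

read as $-\log a$ when $\beta=0$. The limit has mean $1$ and variance $1/(1-2\beta)$.

Take $K\to\infty$ with $p\to0$ sufficiently fast. Fatou's lemma gives $\liminf\tilde\sigma^2/p^2\ge1/(1-2\beta)$. Hence all four terms of (13), divided by $p^2$, converge to $1/(1-2\beta)$. This proves the three sharpness claims.

- **Theorem 4.** Bound (12) is attained in the limit, and $\beta/\sqrt{1-2\beta}$ takes every value in $[0,\infty)$.
- **Theorem 1.** The original models attain the lower bound in (5), and the coarsened models attain the upper bound. For both, $\mathrm{AP}^*/p\to(1-\beta)/(1-2\beta)$, which takes every value in $[1,\infty)$.
- **Theorem 3.** The coarsened model lies in the class of $L=\ell_R$. For this curve, $v/p^2\to(1-\beta)^2/(1-2\beta)$ and $\tilde\sigma^2/v\to(1-\beta)^{-2}$. As $\beta\uparrow1/2$, the lift tends to infinity and the ratio tends to $4$. ∎
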